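\documentclass[english]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,mathptmx,hyperref}
\usepackage{enumitem,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Carath\'eodory Sampling without Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Carath\'eodory sampling replaces a data set by $n+1$ weighted samples that have the same expected gradient at the current parameter $\theta\in\R^n$.
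We ask how many samples are needed if the weights have to depend continuously, or differentiably, on $\theta$.
For losses whose stochastic gradient is Lipschitz and has a non-singular covariance, we determine both numbers up to an additive constant.
Continuous weights exist with $2n+1$ atoms, and least-squares problems can require $2n$.
Differentiable weights exist with $3n$ atoms whenever the losses are twice differentiable, and convex quadratics can require $3n-3$.
The upper bounds follow from parametric versions of the theorems of Carath\'eodory and Steinitz, in which every parameter costs one extra atom.
We also show that a reduction which is continuous in all of its input can never be guaranteed to discard two points.
It can discard one point exactly in the dimensions that carry a vector cross product.
\end{abstract}

\section{Introduction}

Consider the minimization of an empirical risk $\frac1N\sum_{i=1}^N L_i(\theta)$ over $\theta\in\R^n$, where $L_i$ is the loss of the $i$-th sample and $N\gg n$.
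By Carath\'eodory's theorem there is, for every $\theta$, a probability vector $w(\theta)\in\R^N$ with at most $n+1$ non-zero entries such that
\begin{equation}\label{eq:match}
\sum_{i=1}^N w_i(\theta)\nabla L_i(\theta)=\frac1N\sum_{i=1}^N\nabla L_i(\theta).
\end{equation}
Cosentino, Oberhauser and Abate~\cite{COA} build a descent method, CaGD, on this fact.
It computes the reduced measure $w(\theta)$, descends on the reduced risk for some steps, and then recombines at the new parameter.
A block coordinate version, CaBCD, matches only $s$ partial derivatives and uses $s+1$ atoms.

These methods therefore work with a whole map $\theta\mapsto w(\theta)$.
If this map jumps, two runs that start arbitrarily close to each other descend on different reduced risks.
If it is continuous, the reduced measure can be updated gradually.
If it is differentiable, one can differentiate through the recombination step.
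Our question is how many atoms it takes to satisfy~\eqref{eq:match} with a continuous or a differentiable $w$.

\subsection{Related Literature}
Recombination algorithms for a single measure are given in~\cite{Davis,LL,MJF,COA2}.
Their stability has been studied locally: B\v{e}l\'ik, Chan and Narayan~\cite{BCN} show that a pruning algorithm is stable under sufficiently small admissible perturbations of the input measure.
Nasser, Jubran and Feldman~\cite{NJF} use Carath\'eodory sets to track moving point sets.

If the points are fixed and only their mean moves, continuity is classical~\cite{Kalman}, and a triangulation provides it with no extra atoms.
In~\eqref{eq:match} the points $\nabla L_i(\theta)$ move as well.
The closest work we know is by Ghomi and Raffaelli~\cite{GR}, who prove versions of the theorems of Carath\'eodory and Steinitz with one parameter.
By overlapping consecutive Steinitz sets, they keep a moving point of $\R^d$ in the interior of the convex hull of $4d$ points.
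With $p$ parameters the same gluing gives $2d(p+1)$ points, which is $2n(n+1)$ for~\eqref{eq:match}.
We replace this product by the optimal number $2d+p$.

We use several tools from topology: the classification of continuous cross products by Eckmann~\cite{Eckmann} and Whitehead~\cite{Whitehead}, Quillen's fibre lemma~\cite{Quillen}, and a selection argument in the style of Michael~\cite{Michael} and Uspenskij~\cite{Uspenskij}.
For the special vectors $e_i-e_j$, positively spanning sets are strongly connected digraphs, and the topology of the complementary family was determined by Bj\"orner and Welker~\cite{BW}.

\subsection{Contribution}
Assume, as in~\cite{COA}, that the losses are twice differentiable with Lipschitz gradients.
Assume also that the covariance of the stochastic gradient is non-singular at every $\theta$; Section~\ref{sec:background} shows that this cannot be dropped.
We prove the last three rows of the following table.
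The upper bounds hold for every $N$, and the lower bounds are attained by convex quadratic losses.

\begin{center}
\begin{tabular}{llcc}
\toprule
matched quantity & dependence on $\theta$ & sufficient & can be necessary\\
\midrule
gradient & arbitrary & $n+1$ & $n+1$\\
gradient & continuous & $2n+1$ & $2n$\\
gradient & differentiable & $3n$ & $3n-3$\\
block of size $s$ & continuous & $n+s+1$ & $n+s$\\
\bottomrule
\end{tabular}
\end{center}

The upper bounds are special cases of two results on $d$ statistics that depend on $p$ parameters.
\begin{enumerate}[label=(\roman*)]
\item A randomly tilted quadratic program gives continuous weights with $d+p+1$ atoms. This number is optimal for every even $p$.
\item With $2d+p$ atoms one can keep the mean in the interior of the convex hull of the atoms, with weights as smooth as the data. This number is optimal for all $d$ and $p$.
\end{enumerate}
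The second result rests on a topological strengthening of Steinitz's theorem: in a positively spanning set in $\R^d$, the positively spanning subsets of size at most $2d+p$ form a $(p-1)$-connected poset.

\subsection{Outline}
Section~\ref{sec:background} sets up the problem and shows that no useful recombination is continuous in all of its input.
Section~\ref{sec:cont} treats continuous weights, with an application to least squares and to blocks.
Section~\ref{sec:diff} treats differentiable weights.

\section{The Parametric Recombination Problem}\label{sec:background}

A set of vectors \emph{positively spans} $\R^d$ if its non-negative combinations fill $\R^d$.
Equivalently, its convex hull contains $0$ in its interior.
We start from two classical facts.

\begin{theorem}[Carath\'eodory, Steinitz~\cite{Steinitz}]\label{th:classic}
If $0$ lies in the convex hull of a finite set in $\R^d$, then it lies in the convex hull of at most $d+1$ of its points.
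If the set positively spans $\R^d$, then so do at most $2d$ of its points.
\end{theorem}

Let $d,p\ge1$ and let $\Theta$ be a smooth $p$-dimensional manifold without boundary.
A \emph{family} consists of continuous maps $g_1,\dots,g_N:\Theta\to\R^d$.
We centre it by $h_i:=g_i-\frac1N\sum_jg_j$, write $H(\theta)$ for the $d\times N$ matrix with columns $h_i(\theta)$, and put
\[
P(\theta):=\Big\{w\in\R^N:\ w\ge0,\ \sum_iw_i=1,\ H(\theta)w=0\Big\}.
\]
A \emph{recombination with $m$ atoms} is a map $w$ with $w(\theta)\in P(\theta)$ and $|\supp w(\theta)|\le m$ for all $\theta\in\Theta$.
CaGD is the case $g_i=\nabla L_i$ and $d=p=n$.

The rows of $H(\theta)$ lie in $E:=\{v\in\R^N:\sum_iv_i=0\}$, and every continuous matrix function with rows in $E$ comes from a family.
A probability vector $w$ lies in $P(\theta)$ if and only if the vector $w-\one/N\in E$ is orthogonal to these rows.

The family is \emph{non-degenerate} if $H(\theta)$ has rank $d$ for all $\theta$, that is, if the covariance $HH^\top/N$ is non-singular.
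Since the $h_i(\theta)$ sum to zero, they then positively span $\R^d$.
Some such assumption is needed.
Take $L_i(\theta)=\frac12\ip{x_i}{\theta}^2$ with $N=n(n+1)/2$ linearly independent matrices $x_ix_i^\top$, and let $w$ be continuous.
Dividing~\eqref{eq:match} by $\|\theta\|$ and letting $\theta\to0$ along every ray gives $\sum_i(w_i(0)-1/N)x_ix_i^\top=0$.
Hence $w(0)$ uses all $N$ atoms.

One might hope to settle our question with a single algorithm whose output is continuous in the $N$ input points.
We rule this out with the following classical theorem and a lemma that will be used again in Section~\ref{sec:cont}.

\begin{theorem}[Eckmann~\cite{Eckmann}, Whitehead~\cite{Whitehead}]\label{th:cross}
Let $1\le d<k$.
A continuous map that assigns to every orthonormal $d$-frame in $\R^k$ a unit vector orthogonal to it exists if and only if $d=k-1$, or $d=1$ and $k$ is even, or $(d,k)\in\{(2,7),(3,8)\}$.
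\end{theorem}

\begin{lemma}\label{lem:two}
Let $N=d+p+1$, $z:=(e_1-e_2)/\sqrt2$ and $E':=E\cap z^\perp$.
Let $H_0$ be a $C^1$ family over $\R^p$ with $H_0(\theta)z=0$ for all $\theta$.
Suppose that
\[
F_0:S^{d-1}\times\R^p\to E',\qquad F_0(a,\theta):=H_0(\theta)^\top a,
\]
has a zero $(a_0,0)$ at which its derivative is invertible.
Then there is $\epsilon>0$ such that no non-degenerate family $H$ with $\sup_{\|\theta\|\le1}\|H(\theta)-H_0(\theta)\|\le\epsilon$ has a continuous recombination with $N-2$ atoms.
\end{lemma}

\begin{proof}
A vector $\one/N+\lambda z$ has at most one zero entry.
So if a probability vector $w$ has two zero entries, then $v:=w-\one/N$ is not a multiple of $z$.
By compactness, $u:=v/\|v\|+z$ satisfies $\|u\|\ge c$ for some $c>0$ that depends only on $N$.
The reflection $Rr:=r-2\ip ru u/\|u\|^2$ preserves $E$ and sends $v/\|v\|$ to $-z$.
It therefore maps $E\cap v^\perp$ onto $E'$.

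Suppose that $w(\theta)$ is a continuous recombination of $H$ with $N-2$ atoms, and let $R_\theta$ be the corresponding reflection.
For $a\in S^{d-1}$ the vector $r=H(\theta)^\top a$ is non-zero and orthogonal to $v(\theta)$.
Hence $F(a,\theta):=R_\theta H(\theta)^\top a$ is a continuous map into $E'$ without zeros.
For $\|\theta\|\le1$ we have $|\ip ru|=|\ip rz|\le\epsilon$, so that $\|F-F_0\|\le(1+2/c)\epsilon$.
But $F_0$ is a diffeomorphism near its zero.
By Brouwer's theorem, every continuous map that is uniformly close enough to $F_0$ near this zero has a zero too.
This is a contradiction for small $\epsilon$.
\end{proof}

\begin{theorem}\label{th:universal}
Let $N\ge d+2$, let $\Theta\subset(\R^d)^N$ be the set of all affinely spanning $N$-tuples, and let $g_i$ be the $i$-th point.
There is no continuous recombination with $N-2$ atoms.
There is one with $N-1$ atoms if and only if
\[
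N=d+2,\qquad\text{or}\quad d=1\text{ and $N$ is odd},\qquad\text{or}\quad (d,N)\in\{(2,8),(3,9)\}.
\]
\end{theorem}

\begin{proof}
Put $p:=N-d-1$.
Choose orthonormal $f_1,\dots,f_{d-1}\in E'$ and identify their orthogonal complement in $E'$ with $\R^p$.
Let $H_0(\theta)$ have the rows $f_1,\dots,f_{d-1},\theta$.
Then $F_0(a,\theta)=\sum_{j<d}a_jf_j+a_d\theta$ satisfies the assumption of Lemma~\ref{lem:two} at $(e_d,0)$.
Replacing the last row by $\theta+\epsilon z$ gives a non-degenerate family.
A continuous recombination over $\Theta$ with $N-2$ atoms would induce one for this family, which the lemma excludes.

If $w$ is continuous with $N-1$ atoms, then $w-\one/N$ is a non-zero vector of $E\cong\R^{N-1}$ that is orthogonal to the rows of $H$.
Restricting to orthonormal rows, Theorem~\ref{th:cross} leaves only the listed cases.
Conversely, in these cases Gram--Schmidt and Theorem~\ref{th:cross} give a non-zero $v\in E$ that is orthogonal to the rows and continuous in $H$.
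Then $w:=(\one-v/\max_iv_i)/N$ is a continuous recombination with $N-1$ atoms.
\end{proof}

For example, eight points in the plane can be reduced continuously to seven by the cross product of the imaginary octonions.
For nine or more points in the plane, every continuous rule keeps all points of some input.
The positive results below are possible because a fixed data set only produces a $p$-dimensional set of inputs.

\section{Continuous Carath\'eodory Sampling}\label{sec:cont}

\paragraph{A random cost.}
Minimizing a linear cost $\ip\xi w$ over $P(\theta)$ amounts to lifting the points $h_i(\theta)$ to heights $\xi_i$ and finding the face of the lower convex hull above $0$.
For fixed $\theta$ and generic $\xi$, this face contains at most $d+1$ of the points.
If $\xi$ stays fixed while $\theta$ varies, ties must occur, but $p$ parameters can bring only $p$ further points into the face.

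\paragraph{A quadratic term.}
The minimizer jumps at the ties.
We remove the jumps by a small quadratic term, a standard perturbation of linear programs~\cite{MM}.
For $\xi\in[0,1]^N$ and $\eta\in(0,1]$ let
\begin{equation}\label{eq:qp}
w_\eta(\theta):=\argmin_{w\in P(\theta)}J_\eta(w),\qquad J_\eta(w):=\ip\xi w+\frac\eta2\|w\|^2 .
\end{equation}
This gives Algorithm~\ref{algo}. The cost $\xi$ is drawn only once.

\begin{algorithm}[h]\caption{Continuous Carath\'eodory Sampling}\label{algo}
\begin{algorithmic}[1]
\State Draw $\xi$ uniformly from $[0,1]^N$ and fix $\eta$ \Comment{Theorem~\ref{th:cont} or Proposition~\ref{prop:quant}}
\For{every $\theta$ at which a reduced measure is requested}
\State Compute $H(\theta)$ and output the solution of~\eqref{eq:qp}
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Continuity and number of atoms}

\begin{theorem}\label{th:cont}
Let the family be non-degenerate and locally Lipschitz.
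For almost every $\xi\in[0,1]^N$ there is a continuous $\eta:\Theta\to(0,1]$ such that $\theta\mapsto w_{\eta(\theta)}(\theta)$ is a continuous recombination with $d+p+1$ atoms.
On a compact subset of $\Theta$, every small enough constant $\eta$ works.
\end{theorem}

\begin{proof}
Fix a compact $K\subset\Theta$.
By non-degeneracy there is $\rho>0$ such that, for all $\theta\in K$, the convex hull of the $h_i(\theta)$ contains the ball of radius $\rho$ around $0$.

\emph{Continuity.}
Let $\theta,\theta'\in K$, $w=w_\eta(\theta)$, $w'=w_\eta(\theta')$ and $\delta=\max_i\|h_i(\theta)-h_i(\theta')\|$.
We may assume $\delta>0$.
Since $\|H(\theta')w\|\le\delta$, there is a probability vector $q$ with $H(\theta')q=-\frac\rho\delta H(\theta')w$.
Then
\[
\tilde w:=\frac{\rho w+\delta q}{\rho+\delta}\in P(\theta'),\qquad\|\tilde w-w\|\le\sqrt{2\delta/\rho}.
\]
On probability vectors $J_\eta$ is convex with values in $[0,\frac32]$, so $J_\eta(\tilde w)\le J_\eta(w)+\frac{3\delta}{2\rho}$.
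Exchanging $\theta$ and $\theta'$ gives $J_\eta(w)\le J_\eta(w')+\frac{3\delta}{2\rho}$.
Strong convexity on $P(\theta')$ now yields $\frac\eta2\|\tilde w-w'\|^2\le3\delta/\rho$, and therefore
\begin{equation}\label{eq:holder}
\|w_\eta(\theta)-w_\eta(\theta')\|\le4\sqrt{\delta/(\rho\eta)} .
\end{equation}
Strong convexity also gives $\eta\|w_\eta(\theta)-w_{\eta'}(\theta)\|^2\le|\eta-\eta'|$.
Hence $w_\eta(\theta)$ is jointly continuous in $(\theta,\eta)$.

\emph{Number of atoms.}
The constraints in~\eqref{eq:qp} are linear, so there are multipliers $a\in\R^d$ and $b\in\R$ with
\[
\ip a{h_i(\theta)}+b\le\xi_i+\eta w_i\quad\text{for all }i,\qquad\text{with equality if }w_i>0.
\]
Multiplying by $w_i$ and summing shows $b=\sum_iw_i(\xi_i+\eta w_i)\in[0,2]$.
Hence $\ip a{h_i(\theta)}\le2$ for all $i$, and so $\|a\|\le2/\rho$.
Consequently, for every $S\subset\supp w$, the vector $(\xi_i)_{i\in S}$ is within $\eta$, in the maximum norm, of the compact set
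\begin{equation}\label{eq:Y}
Y_S:=\big\{(\ip a{h_i(\theta)}+b)_{i\in S}:\ \theta\in K,\ \|a\|\le2/\rho,\ b\in[0,2]\big\}.
\end{equation}
This set is a locally Lipschitz image of a set of dimension at most $d+p+1$.
It is thus a null set in $\R^S$ if $|S|=d+p+2$.
For almost every $\xi$ there is therefore $\eta_K\in(0,1]$ such that $(\xi_i)_{i\in S}$ has distance at least $\eta_K$ from $Y_S$ for all $S$ of this size.
For $\eta<\eta_K$ and $\theta\in K$, the support of $w_\eta(\theta)$ contains no such $S$.

Finally, cover $\Theta$ by the interiors of countably many compact sets $K_j$.
Take a subordinate partition of unity $(\psi_j)$ and set $\eta:=\frac12\sum_j\eta_{K_j}\psi_j$.
Then every $\theta$ lies in some $K_j$ with $\eta(\theta)<\eta_{K_j}$.
\end{proof}

With twice as many atoms, $\eta$ and the modulus of continuity become explicit and polynomial.

\begin{proposition}\label{prop:quant}
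Let $K$ be the unit ball of $\R^p$, let the $h_i$ be $1$-Lipschitz and bounded by $1$ on $K$, and let $\rho$ be as above.
Put $D:=d+p+1$, assume $N\ge2D$ and take $\eta:=\rho D^2/(1200N^2)$.
With probability at least $1-2^{-D}$, for all $\theta,\theta'\in K$,
\[
|\supp w_\eta(\theta)|<2D,\qquad\|w_\eta(\theta)-w_\eta(\theta')\|\le\frac{140N}{\rho D}\,\|\theta-\theta'\|^{1/2}.
\]
\end{proposition}

\begin{proof}
The second bound follows from~\eqref{eq:holder}.
For the first, replace $\theta$, $a$ and $b$ in~\eqref{eq:Y} by points of nets of mesh $\rho\eta/2$, $\eta$ and $\eta$.
This gives at most $(5/(\rho\eta))^D$ points that approximate $Y_S$ within $3\eta$ in the maximum norm.
By a union bound, the probability that some support has at least $2D$ elements is at most
\[
\binom N{2D}(8\eta)^{2D}\Big(\frac5{\rho\eta}\Big)^D\le\Big(\frac{80e^2N^2\eta}{\rho D^2}\Big)^D\le2^{-D}.\qedhere
\]
\end{proof}

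\subsection{Lower bounds: spheres and least squares}

For even $p$, the number $d+p+1$ in Theorem~\ref{th:cont} cannot be lowered.
Let $N=d+p+1$, choose orthonormal $f_1,\dots,f_{d-1}\in E$, and let $\Theta=S^p$ be the unit sphere of their orthogonal complement in $E$.
Let $H(\theta)$ have the rows $f_1,\dots,f_{d-1},\theta$.
For a continuous recombination, $w(\theta)-\one/N$ is a tangent vector field on $S^p$.
It vanishes somewhere by the hairy ball theorem, and there all $N$ atoms are used.

In a learning problem $\Theta=\R^n$ is contractible and the $g_i$ are gradients.
This saves at most one atom, even for least squares.

\begin{theorem}\label{th:ls}
Let $1\le s\le n$, let $L_i(\theta)=\frac12(\ip{x_i}\theta-y_i)^2$, and let $g_i$ consist of the first $s$ partial derivatives of $L_i$.
\begin{enumerate}[label=(\roman*)]
\item If $N\ge n+s+1$, almost every data set gives a non-degenerate family, and hence has a continuous recombination with $n+s+1$ atoms.
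\item If $N=n+s+1$, there is a non-empty open set in which almost every data set has no continuous recombination with fewer than $n+s$ atoms.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\bar x_i\in\R^s$ for the first $s$ coordinates of $x_i$, so that $g_i(\theta)=(\ip{x_i}\theta-y_i)\bar x_i$.

(i) We may assume that any $s$ of the $\bar x_i$ are linearly independent.
If the family is degenerate, there are $\theta$, $a\neq0$ and $c$ with $\ip a{\bar x_i}(\ip{x_i}\theta-y_i)=c$ for all $i$.
If $c\ne0$, we rescale to $c=1$ and get $y_i=\ip{x_i}\theta-1/\ip a{\bar x_i}$.
Then $y$ lies in a smooth image of an open subset of $\R^{n+s}$, which is a null set in $\R^N$.
If $c=0$, at least $N-s+1>n$ residuals vanish, so $y$ lies in a finite union of proper subspaces.
For all other $y$, Theorem~\ref{th:cont} applies.

(ii) Denote coordinates by superscripts. The $n+s$ functions
\begin{equation}\label{eq:functions}
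1,\qquad x^{(j)}/x^{(1)}\quad(2\le j\le s),\qquad x^{(1)}x^{(j)}\quad(1\le j\le n)
\end{equation}
are linearly independent on $\{x^{(1)}>0\}$.
Choose $n+s$ points $x_2,\dots,x_N$ in this half-space on which they remain independent.
Put $x_1:=x_2$ and $y_i:=-1/x_i^{(1)}$, and let $H_0$ be the resulting family.
The first two samples coincide, so $H_0z=0$.

The vector $F_0(a,\theta)$ is $(\ip a{\bar x_i}(\ip{x_i}\theta-y_i))_i$ minus its mean.
It vanishes at $(e_1,0)$.
Its partial derivatives there, along $S^{s-1}\times\R^n$, are the non-constant functions in~\eqref{eq:functions}, evaluated on the sample and centred.
These are $n+s-1=\dim E'$ linearly independent vectors.
Lemma~\ref{lem:two} thus applies to every non-degenerate data set close to this one.
By (i), almost every data set is non-degenerate.
\end{proof}

Repeating all samples equally often gives examples with arbitrarily large $N$, because adding up the weights of the copies preserves continuity and creates no atoms.

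\section{Differentiable Carath\'eodory Sampling}\label{sec:diff}

The weights~\eqref{eq:qp} typically have a kink where an atom enters the support.
A differentiable non-negative weight has derivative zero wherever it vanishes, so the atoms that are already present must absorb the motion of the data to first order.
We call a recombination \emph{spanning} if, at every $\theta$, the $h_i(\theta)$ with $i\in\supp w(\theta)$ positively span $\R^d$.
A spanning support can be reweighted to follow any small motion, and Steinitz's theorem provides one of size at most $2d$ at each $\theta$.
The task is to pass between such supports without taking their unions.

\subsection{From Steinitz's theorem to a connectivity theorem}

We identify a finite poset with its order complex, whose simplices are the chains.
A space is $j$-connected if it is non-empty and its homotopy groups vanish up to degree $j$; for $j=-1$ this just means non-empty.
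We use three standard facts, see~\cite{Bjorner,Quillen,RS}.
\begin{enumerate}[label=(T\arabic*)]
\item\label{t:order} Order-preserving maps $f\le f'$ between posets are homotopic.
\item\label{t:fibre} An inclusion of finite posets $\mathcal A\subset\mathcal A'$ is a homotopy equivalence if $\{T\in\mathcal A:T\ge S\}$ is contractible for every $S\in\mathcal A'$.
\item\label{t:gp} By general position, the complement of a subcomplex of dimension at most $c$ in a piecewise linear $q$-sphere is $(q-c-2)$-connected, for $-1\le c<q$.
\end{enumerate}

\begin{theorem}\label{th:conn}
Let $h_1,\dots,h_N$ positively span $\R^d$.
Let $\cS_m$ be the set of all $S\subset\{1,\dots,N\}$ with $|S|\le m$ for which $(h_i)_{i\in S}$ positively spans $\R^d$, ordered by inclusion.
For $m\ge2d$, the poset $\cS_m$ is $(m-2d-1)$-connected.
\end{theorem}

The case $m=2d$ is Steinitz's theorem.

\begin{proof}
Let $X$ be a positively spanning index set of size $k\ge2d+1$, and let $\cS_{<X}$ be the poset of its positively spanning proper subsets.
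We first show that
\begin{equation}\label{eq:link}
\cS_{<X}\text{ is $(k-2d-2)$-connected.}
\end{equation}
If $h_e=0$ for some $e\in X$, then the inclusions
\begin{equation}\label{eq:zigzag}
T\ \supset\ T\setminus\{e\}\ \subset\ X\setminus\{e\}
\end{equation}
and~\ref{t:order} show that $\cS_{<X}$ is contractible.
So assume that $h_e\ne0$ for all $e\in X$.

Let $P$ be the polytope of probability vectors $w$ on $X$ with $\sum_iw_ih_i=0$.
It contains a strictly positive point and has dimension $k-d-1$.
Call a set \emph{balanced} if it is the support of a point of $P$.
The non-negative combinations of a balanced set fill its linear span.
A set is positively spanning if and only if it is balanced and spans $\R^d$ linearly.
The balanced sets correspond to the non-empty faces of $P$, with the same order.
Hence the poset $\cB$ of balanced proper subsets of $X$ is the barycentric subdivision of $\partial P$, a piecewise linear sphere of dimension $k-d-2$.

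Let $\cC$ consist of those $S\in\cB$ that contain every $e\in X$ for which $h_e$ lies in the span of $(h_i)_{i\in S}$.
Along a chain in $\cC$ the dimension of the span increases strictly, and it lies between $1$ and $d-1$.
So $\cC$ has dimension at most $d-2$, and by~\ref{t:gp} its complement in the sphere is $(k-2d-2)$-connected.
Since $\cC$ is an induced subcomplex, this complement deformation retracts onto the order complex of $\cB\setminus\cC$.

We have $\cS_{<X}\subset\cB\setminus\cC$.
For $S\in\cB\setminus\cC$, there is $e\in X\setminus S$ such that $h_e$ lies in the span of $(h_i)_{i\in S}$.
Then $h_e$ is a non-negative combination of these vectors, so $e$ can be removed from any positively spanning set that contains $S$.
Thus~\eqref{eq:zigzag} contracts $\{T\in\cS_{<X}:T\supset S\}$.
By~\ref{t:fibre}, $\cS_{<X}$ is homotopy equivalent to $\cB\setminus\cC$, which proves~\eqref{eq:link}.

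For $m\ge N$ the poset $\cS_m$ has a largest element and is contractible.
Let $m<k\le N$.
The complex $\cS_k$ arises from $\cS_{k-1}$ by attaching a cone over $\cS_{<X}$ for every positively spanning $X$ of size $k$.
By~\eqref{eq:link}, the pair $(\cS_k,\cS_{k-1})$ is $(k-2d-1)$-connected.
Hence $(\cS_N,\cS_m)$ is $(m-2d)$-connected.
As $\cS_N$ is contractible, $\cS_m$ is $(m-2d-1)$-connected.
\end{proof}

\subsection{Smooth weights}

\begin{theorem}\label{th:smooth}
Every non-degenerate family has a spanning recombination with $2d+p$ atoms that is locally a $C^\infty$ function of $(\theta,H(\theta))$.
In particular it is continuous, and it is locally Lipschitz, differentiable or $C^r$ whenever the family is.
For all $d$ and $p$ there is a non-degenerate affine family over $\R^p$ that has no continuous spanning recombination with fewer atoms.
\end{theorem}

\begin{proof}
Let $\cS(\theta)$ be the poset $\cS_{2d+p}$ for the vectors $h_i(\theta)$.
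We regard all these posets as subcomplexes of the order complex of all subsets of $\{1,\dots,N\}$.
They are $(p-1)$-connected by Theorem~\ref{th:conn}.
Positive spanning is an open condition, so $O(x):=\{\theta:\cS(x)\subset\cS(\theta)\}$ is an open neighbourhood of $x\in\Theta$.

\emph{A continuous choice of chains.}
By paracompactness there are open covers $\cU_j=\{U_j(x):x\in\Theta\}$, $0\le j\le p$, with $x\in U_j(x)\subset O(x)$, such that $\cU_{j+1}$ star-refines $\cU_j$.
This means that for each $U\in\cU_{j+1}$, the union of all members of $\cU_{j+1}$ that meet $U$ lies in one member of $\cU_j$.
Triangulate $\Theta$ so that every simplex lies in a member of $\cU_p$.

By downward induction on $j$, choose for every $j$-simplex $\tau$ a point $x_\tau$ such that $U_j(x_\tau)$ contains $\tau$, and also contains $U_{j+1}(x_\sigma)$ for every $(j+1)$-simplex $\sigma\supset\tau$.
For $j<p$ this is possible because all these sets meet a member of $\cU_{j+1}$ that contains $\tau$.
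Since $U_j(x)\subset O(x)$, we obtain
\[
\cS(x_\tau)\subset\cS(x_\sigma)\subset\cS(\theta)\qquad\text{whenever }\tau\subset\sigma\text{ and }\theta\in\sigma.
\]
Now define a continuous map $f$ on $\Theta$ with $f(\sigma)\subset\cS(x_\sigma)$, one skeleton at a time.
Once $f$ is defined on $\partial\sigma$, it maps $\partial\sigma$ into the $(p-1)$-connected complex $\cS(x_\sigma)$, so it extends to $\sigma$.
The result satisfies $f(\theta)\in\cS(\theta)$ for all $\theta$.

\emph{The weights.}
Let $V_S\subset\Theta$ be the open set on which the barycentric coordinate of $f$ at the vertex $S$ is positive.
The sets $V_S$ cover $\Theta$, and for each $\theta$ the sets $S$ with $\theta\in V_S$ form a chain in $\cS(\theta)$.
For $\theta\in V_S$, the function $a\mapsto\sum_{i\in S}e^{\ip a{h_i(\theta)}}$ is coercive with a positive definite Hessian.
Its minimizer $a$ is a smooth function of $H(\theta)$ by the implicit function theorem.
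Let $w^S(\theta)$ be the probability vector on $S$ that is proportional to $e^{\ip a{h_i(\theta)}}$.
The first-order condition says that $w^S(\theta)\in P(\theta)$.
Take a smooth partition of unity $(\psi_S)$ subordinate to $(V_S)$ and set
\[
w(\theta):=\sum_S\psi_S(\theta)\,w^S(\theta).
\]
Its support is the largest $S$ with $\psi_S(\theta)>0$, which belongs to $\cS(\theta)$.

\emph{Optimality.}
Let $\phi_0,\dots,\phi_p$ be the barycentric coordinates of a simplex $\Sigma\subset\R^p$.
Consider the $2d+p$ vectors
\[
\phi_j(\theta)e_1\quad(0\le j\le p),\qquad-e_1,\qquad\pm e_k\quad(2\le k\le d).
\]
They sum to zero and span $\R^d$.
On $\Sigma$, every positively spanning subset contains $-e_1$ and all $\pm e_k$.
Let $\beta_j$ and $\gamma$ be the weights of $\phi_je_1$ and $-e_1$ in a continuous spanning recombination.
Then $\sum_j\beta_j\phi_j=\gamma>0$ on $\Sigma$.
The numbers $\beta_j\phi_j/\gamma$ are therefore the barycentric coordinates of a continuous map $\Sigma\to\Sigma$ that sends every face into itself.
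Such a map is onto, by Sperner's lemma.
At a preimage of an interior point all $\beta_j$ are positive, so all $2d+p$ atoms are used.
\end{proof}

\subsection{A lower bound for convex quadratics}

Theorem~\ref{th:smooth} gives differentiable weights for~\eqref{eq:match} with $3n$ atoms.
Its optimality statement does not show that so many are needed, since a differentiable recombination need not be spanning and the example does not consist of gradients.
The next construction deals with both points.

\begin{theorem}\label{th:quad}
For every $n\ge3$ there are strongly convex quadratic losses on $\R^n$ whose gradients form a non-degenerate family and have no differentiable recombination with fewer than $3n-3$ atoms.
\end{theorem}

\begin{proof}
Put $q:=n-2$ and $N:=3n-2$, and write $\theta=(u,\sigma,\tau)\in\R^q\times\R\times\R$.
Let $\phi_0:=1-\sum_ku_k$ and $\phi_k:=u_k$.
The functions $Q_1,\dots,Q_{N-1}$ are $\tau^2+f$, where $f$ runs through the following list, with $1\le k\le q$ and $0\le j\le q$.
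The second row names their weights.
\[
\begin{array}{c|ccccc}
f&(1-\sigma)u_k&-u_k&\tau\phi_j&2\sigma&0\\\hline
\text{weight}&\alpha_k&\alpha_k'&\beta_j&\delta&\zeta
\end{array}
\]
The last function, with weight $\gamma$, is
\[
Q_N:=-\sum_{i<N}Q_i=\sigma\sum_ku_k-2\sigma-\tau-(N-1)\tau^2 .
\]
Let $L_i:=Q_i+C\|\theta\|^2$, with $C$ so large that all $L_i$ are strongly convex.
Then $h_i=\nabla Q_i$.
The linear span of the $Q_i$ contains all coordinate functions, so the family is non-degenerate.

Let $w$ be a differentiable recombination.
The $\tau$-, $u_k$- and $\sigma$-components of $H(\theta)w(\theta)=0$ read, for all $\theta$,
\begin{align}
\sum_j\phi_j\beta_j-\gamma+2\tau(1-N\gamma)&=0,\label{eq:tau}\\
(1-\sigma)\alpha_k-\alpha_k'+\tau(\beta_k-\beta_0)+\sigma\gamma&=0,\label{eq:u}\\
2\delta-\sum_ku_k\alpha_k-\Big(2-\sum_ku_k\Big)\gamma&=0.\label{eq:sigma}
\end{align}
Fix a point of the simplex $\Sigma:=\{\sigma=\tau=0,\ \phi_j\ge0\text{ for all }j\}$, and recall that a weight has derivative zero where it vanishes.

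Suppose that $\gamma=0$ at this point.
Then~\eqref{eq:tau} gives $\phi_j\beta_j=0$, and hence $\phi_j\partial_\tau\beta_j=0$, for every $j$.
Differentiating~\eqref{eq:tau} in $\tau$ now gives $2=0$.
So $\gamma>0$, and~\eqref{eq:sigma} gives $\delta>0$.

By~\eqref{eq:u} we have $\alpha_k=\alpha_k'$ at this point.
If both vanished, differentiating~\eqref{eq:u} in $\sigma$ would give $\gamma=0$.
So both are positive.

Thus $2q+2$ weights are positive on all of $\Sigma$.
Moreover $\sum_j\beta_j\phi_j=\gamma>0$ on $\Sigma$.
As in the proof of Theorem~\ref{th:smooth}, there is a point of $\Sigma$ at which all $q+1$ weights $\beta_j$ are positive.
There the support has at least $3q+3=3n-3$ elements.
\end{proof}

\subsection{Discussion of results}
Theorems~\ref{th:cont}, \ref{th:ls}, \ref{th:smooth} and~\ref{th:quad} give the table in the introduction.
We add three observations.
Firstly, for $n\ge5$ the losses of Theorem~\ref{th:quad} need strictly more atoms for differentiable weights than for continuous ones.
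In particular, the kinks of Algorithm~\ref{algo} cannot in general be smoothed out without enlarging the support.

Secondly, the cost of continuity is governed by the number of parameters that move.
Along one locally Lipschitz descent path we have $p=1$, so $n+2$ atoms suffice for continuous weights and $2n+1$ for spanning ones.
The latter improves the $4n$ obtained by overlapping Steinitz sets as in~\cite{GR}.

Thirdly, small blocks do not remove this cost.
If only the $s$ coordinates of a block move, $2s+1$ atoms suffice for continuity.
If the reduced measure of the block has to be continuous in all of $\theta$, Theorem~\ref{th:ls} requires $n+s$ atoms.
For the block size $s=2$ used in the LASSO experiments of~\cite{COA}, this is $n+2$ instead of $3$.

\section{Summary}
Up to additive constants, matching the gradient of an empirical risk takes one atom per dimension at a single parameter, two if the weights are continuous, and three if they are differentiable.
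None of these numbers depends on the size of the data set.
In contrast, a rule that is continuous across all data sets can be guaranteed to discard at most one point.
For gradients we leave a gap of one atom in the continuous case and of three atoms in the differentiable case.
For locally Lipschitz weights we only know that the answer lies between $2n$ and $3n$.
The continuous weights come from a convex program, whereas Theorem~\ref{th:smooth} is an existence result, and an efficient algorithm for it remains open.

\end{document}
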